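# Self-orthogonalisation and global recovery of orthonormal bases via Iterative Thresholding and K residual Means in strong noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dictionary learning algorithm ITKrM constrains its atoms only by normalising them. We show that with high probability it nevertheless finds all atoms of an orthonormal generating basis from *every* initial dictionary of the right size. For this the signals must contain enough white Gaussian noise, each iteration must use a fresh batch of a size matched to the noise, and the first iterations must use sparsity level one. From an orthonormal initialisation any sparsity levels below the dimension may be used, and the required noise level, sample size and running time are polynomial. The coefficients need no gap. They must be bounded, symmetric and isotropic, and satisfy a fourth moment condition. Overcomplete dictionaries are not covered.

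## I. Introduction

A class of signals is sparse in a dictionary $\Phi=(\phi_1\dots\phi_K)\in\mathbb R^{d\times K}$ with unit norm atoms if each signal is close to a combination of a few atoms. In practice the dictionary is learned from examples by alternating algorithms such as K-SVD, [1], or Iterative Thresholding and K residual Means (ITKrM), [2]. These algorithms are started without any knowledge of $\Phi$ and with a guessed sparsity level.

Their theory assumes much more. ITKrM converges locally, [2], and contracts whenever the estimate is well conditioned, incoherent and has a sufficiently diagonally dominant cross Gram matrix with $\Phi$, [3], [4]. Related algorithms converge under similar conditions, [5], and for bases alternating minimisation converges locally, [6]. In all these results the initialisation already matches estimated atoms to generating atoms one to one. Without such a matching ITKrM is observed to get stuck with double and missing atoms, [4].

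Global guarantees for bases exist for methods designed for the purpose, [7], [8]. A recent thresholding and averaging scheme finds one atom of an orthonormal system per random restart, for binary coefficients of fixed sparsity, [9]. The $\ell_4$ criterion of [10] has no spurious local maxima, [11], but there orthogonality is imposed, which excludes double atoms from the outset.

In this work we prove that, for an orthonormal generating basis and sufficiently strong Gaussian noise, a single run of ITKrM with exactly $K$ atoms finds the whole basis. If the run starts at sparsity level one, the initial dictionary is arbitrary. The noise may be added by the user, and a fourth moment condition replaces the usual coefficient gap. To our knowledge this is the first global recovery guarantee for ITKrM. Our sample sizes are large and do not compete with those of special purpose methods.

## II. Dictionary learning via ITKrM

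One iteration of ITKrM is given in Table I, where $P(\cdot)$ denotes the orthogonal projection onto a span. To make it well defined everywhere, we break ties by index and redraw an atom uniformly from the sphere if $\bar\psi_k=0$. There is no orthogonalisation and no replacement of coherent atoms.

> **Input:** a dictionary $\Psi$, a sparsity level $S$, signals $y_1,\dots,y_N$.
>
> - For each $n$, let $J_n$ index the $S$ largest values of $|\langle\psi_k,y_n\rangle|$.
> - For each $k$, set
> $$\bar\psi_k=\frac1N\sum_{n:\,k\in J_n}\big[y_n-P(\Psi_{J_n})y_n+P(\psi_k)y_n\big]\operatorname{sign}\langle\psi_k,y_n\rangle .$$
>
> **Output:** the dictionary $\Psi^+$ with atoms $\bar\psi_k/\|\bar\psi_k\|_2$.

TABLE I. One iteration of ITKrM

Let $d=K\ge2$ and let $\Phi$ be orthonormal. The signals follow the model
$$y=\Phi x+\rho z,\tag{1}$$
where $z$ is standard Gaussian and independent of $x$. We assume that $\|x\|_2\le1$, that $x$ and $-x$ have the same law, and that for all $v\in\mathbb R^K$
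$$\mathbb E\langle x,v\rangle^2=\mu_2\|v\|_2^2,\qquad \mathbb E\langle x,v\rangle^4=\mu_4\|v\|_2^4+\sum_i\kappa_iv_i^4,\qquad \kappa_i\ge\kappa>0.\tag{2}$$
Here $\mu_4=3\,\mathbb Ex_1^2x_2^2\ge0$, so $\kappa_i\le1$.

The main example is the model of [2], [3],
$$x_i=\sigma_i\,c(p(i)),\tag{3}$$
with uniformly random signs $\sigma$, a uniformly random permutation $p$ and a sequence $c$ with $\|c\|_2=1$. It has
$$\kappa_i=\mathbb Ex_1^4-3\,\mathbb Ex_1^2x_2^2=\frac{(K+2)\|c\|_4^4-3}{K(K-1)} .$$
So (2) only asks that $\|c\|_4^4$ exceed $3/(K+2)$, its mean over the unit sphere. Every $c$ with at most $K/3$ non-zero entries qualifies with $\kappa=6/K^3$, whatever the sizes of these entries. For large $K$ so does every power law $c(i)\propto i^{-a}$ with $a>1/2$.

The analyses in [2]–[4] compare the thresholded support with the generating one. As pointed out in [3], the two typically differ once the sparsity level is known only roughly, and convergence in that situation is left open. We make no such comparison. In our regime the thresholded support is almost independent of $x$.

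Instead we separate two effects. The noise pushes the atoms apart until they are almost orthonormal. The sparse component then rotates them slowly, and for every sparsity level the rotation follows the gradient of the same function. This agrees with the observation, reported in [4], that ITKrM fails most often when the noise is small.

## III. Global recovery by ITKrM

Let $\Psi_t$ be the dictionary after $t$ iterations. As in [3], set $d(\Phi,\Psi)=\max_k\|\phi_k-\psi_k\|_2^2$ after the best reordering and choice of signs.

**Theorem III.1.** *Assume that $\Phi$ is an orthonormal basis of $\mathbb R^K$ and that the signals follow (1) and (2). Run ITKrM with $K$ atoms and $N$ fresh signals per iteration, where $\rho^6\le N\le2\rho^6$. The sparsity level $S\in\{1,\dots,K-1\}$ may change between iterations and depend on the past. Suppose that*

1) *$\Psi_0$ is any dictionary, the first $\lceil\rho\rceil$ iterations use $S=1$, and $\rho\ge\rho_0(K,\kappa)$,*

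2) *or $\Psi_0$ is any orthonormal basis and $\rho\ge(K/\kappa)^C$.*

*Here $\rho_0$ depends only on $K$ and $\kappa$, and $C$ is an absolute constant. Then for every $T\ge\rho^7$, except with probability $T\exp(-\rho^{1/8})$,*
$$d(\Phi,\Psi_t)\le\rho^{-1/2}\qquad\text{for all }\rho^7\le t\le T.$$

Case 1) includes independent random atoms as well as dictionaries with double atoms. Its threshold $\rho_0$ does not depend on $\Psi_0$, but it comes from a compactness argument and is not explicit. In case 2), adding Gaussian noise to noiseless signals gives any accuracy $\varepsilon$ at a cost polynomial in $K$, $1/\kappa$ and $1/\varepsilon$.

The noise cannot simply be dropped. Take noiseless $S_0$-sparse signals and $S>S_0$, and let $\Psi$ be $\Phi$ with two atoms rotated by $45^\circ$ in their plane. All residuals vanish, so $\Psi$ is a fixed point for every batch in which each atom has a non-zero response.

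Bases that are not orthogonal can be reached by whitening, whatever their condition number.

**Corollary III.2.** *Let $y=\Phi x$, where $\Phi$ is an invertible $K\times K$ dictionary and $x$ follows (3) with $\kappa>0$, and let $\rho\ge(K/\kappa)^C$. Set $W=(K\hat\Sigma)^{-1/2}$, where $\hat\Sigma$ is the average of $yy^\star$ over $\lceil\rho^{14}\rceil$ signals. Run $t=\lceil\rho^7\rceil$ iterations as in case 2), each on $\lceil\rho^6\rceil$ fresh signals $Wy+\rho z$. Then, except with probability $\rho^{-1/2}$, the normalised columns of $W^{-1}\Psi_t$ form a dictionary $\hat\Phi$ with $d(\Phi,\hat\Phi)\le16K\rho^{-1/2}$.*

The next three sections contain the proofs. Slow motion along an attracting manifold, [12], and escape from unstable points through sampling noise, [13], [14], are known mechanisms. We prove the versions that we need.

## IV. One iteration of ITKrM

ITKrM commutes with orthogonal maps and ignores a common scaling of the signals. We may therefore take $\Phi=\mathbb I$ and $y=z+hx$, where $h=1/\rho$.

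Unmarked norms are Euclidean or Frobenius norms, $\varphi$ is the standard Gaussian density, and $\operatorname{skew}X=(X-X^\star)/2$. We write $\mathcal O(a)$ for a quantity of norm at most $(K/\kappa)^{C'}a$ with $C'$ absolute, and $b\gtrsim a$ if $b>0$ and $a=\mathcal O(b)$. Throughout, $\rho\ge(K/\kappa)^C$ with $C$ large, so that each fixed positive power of $h$ below absorbs a factor $\mathcal O(1)$.

For a signal $y$ let $v=\Psi^\star y$, let $J$ be the thresholded support, and let $s_k=\operatorname{sign}(v_k)1_{k\in J}$. Let $g(\Psi,y)$ be the matrix with columns
$$[\mathbb I-P(\Psi_J)+P(\psi_k)]\,y\,s_k .$$
It is positively homogeneous of degree one in $y$. For $k\in J$ the bracket is a projection, so $\|g\|\le\sqrt K\|y\|$. Put $M_h(\Psi)=\mathbb E\,g(\Psi,z+hx)$ and $M=M_0=(m_1\dots m_K)$.

**Lemma IV.1.** *There is a scalar $\ell_h=1+\mathcal O(h^2)$ such that for all dictionaries*
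$$M_h=\ell_hM+h^4Q+\mathcal O(h^6),\qquad Q(\Psi)=\tfrac1{24}\,\mathbb E\Big[g(\Psi,z)\sum_i\kappa_i(z_i^4-6z_i^2)\Big].$$
*The second moments of $g(\Psi,z+hx)$ and $g(\Psi,z)$ differ by $\mathcal O(h)$. Where $\|\Psi^\star\Psi-\mathbb I\|\le1/2$, the functions $M$, $Q$ and the second moments of $g(\Psi,z)$ have first and second derivatives $\mathcal O(1)$.*

*Proof.* The density of $z+hx$ relative to that of $z$ is $\mathbb E_x\exp(h\langle x,z\rangle-h^2\|x\|^2/2)$, which is even in $h$. Differentiating it $j$ times in $h$ inserts a Hermite polynomial of degree $j$ in a Gaussian variable of variance at most one. Hence the derivatives in $h$, up to order six, of the first two moments of $g$ are $\mathcal O(1)$.

The Taylor coefficients of the density of orders two and four are
$$\tfrac12\mathbb E_x\big[\langle x,z\rangle^2-\|x\|^2\big],\qquad \tfrac1{24}\mathbb E_x\big[\langle x,z\rangle^4-6\|x\|^2\langle x,z\rangle^2+3\|x\|^4\big].$$
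The first is radial. By the fourth moment identity in (2) and its Laplacian, the second is a radial function plus $\frac1{24}\sum_i\kappa_i(z_i^4-6z_i^2)$. Since $g$ is homogeneous, a radial weight only multiplies $M$ by a scalar.

For the last claim, integrate in the variable $v=\Psi^\star z$. Then $J$ and $s$ do not depend on $\Psi$. What remains is a Gaussian density times rational functions of $\Psi$, in which only well-conditioned matrices are inverted, so we can differentiate under the integral. ∎

Let $\bar\Psi=(\bar\psi_1\dots\bar\psi_K)$ and $\xi=\ell_h^{-1}(\bar\Psi-M_h(\Psi))$. The entries of $g$ are sub-Gaussian with parameter $\mathcal O(1)$, and $Nh^{11/2}\ge\rho^{1/2}$. Therefore
$$\mathbb P(\|\xi\|>h^{11/4})\le\exp(-\rho^{1/4}).$$
From now on we replace $\bar\Psi$ by $M_h(\Psi)$ whenever this event occurs. The modified iteration agrees with ITKrM up to time $T$, except with probability $T\exp(-\rho^{1/4})$. By Cauchy–Schwarz the first two moments of $\xi$ change by $\mathcal O(h^{10})$. We thus have
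$$\ell_h^{-1}\bar\Psi=M+h^4Q+\xi+\mathcal O(h^6),\qquad\|\xi\|\le h^{11/4},\qquad\mathbb E\|\xi\|^2=\mathcal O(h^6).\tag{4}$$
All expectations concerning one iteration are conditional on the past.

On the orthogonal group define
$$f(U)=\tfrac14\sum_{i,k}\kappa_iU_{ik}^4 .$$
Its gradient $\nabla f$ and Hessian $H$ are given by
$$f(Ue^W)=f(U)+\langle\nabla f,W\rangle+\tfrac12\langle W,HW\rangle+\mathcal O(\|W\|^3)$$
for skew-symmetric $W$, and we use the same convention for other functions. In particular,
$$(\nabla f)_{jk}=\tfrac12\sum_i\kappa_i\big(U_{ij}U_{ik}^3-U_{ij}^3U_{ik}\big).$$
We write an invertible dictionary in polar form as $\Psi=U(\mathbb I+E)^{1/2}$, where $E=\Psi^\star\Psi-\mathbb I$ has zero diagonal.

**Lemma IV.2.** *There is $r_0\gtrsim1$ such that the following hold for every $S$.*

a) *If $\|E\|\le r_0$, then $\|E^+\|\le(1-r_0)\|E\|+\mathcal O(h^{11/4})$.*

b) *If $E=\mathcal O(h^{11/4})$, then $U^+=Ue^\Omega$ with $\Omega$ skew-symmetric and*
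$$\Omega=\eta\nabla f(U)+\zeta+\mathcal O(h^{11/2}),\qquad\mathbb E\zeta=0,\qquad\zeta=\mathcal O(h^{11/4}).$$
*Moreover, $\mathbb E\langle W,\Omega\rangle^2=\theta+\mathcal O(h^{27/4})$ for every skew-symmetric $W$ of norm one. The scalars satisfy $h^4\gtrsim\eta\gtrsim h^4$ and $h^6\gtrsim\theta\gtrsim h^6$.*

*Proof. Step 1: four constants.* For standard Gaussian $v$ and $j\ne k$, let $\chi=1_{k\in J,\,j\notin J}$ and
$$\alpha=\mathbb E\,|v_k|1_{k\in J},\qquad\beta=\mathbb E\,(1-v_j^2)|v_k|\chi,$$
$$\gamma=\mathbb E\,v_j^2|v_k|(v_k^2-v_j^2)\chi,\qquad\nu=\mathbb E\,v_j^2\chi .$$
The integrand of $\gamma$ is non-negative, because a selected response exceeds an unselected one in modulus. This is why the sparsity level will not matter. Also $\alpha-\beta\ge\mathbb E\,v_j^2|v_k|\chi$.

We have $\chi=1$ whenever $|v_j|$ is the smallest and $|v_k|$ the largest modulus. With probability at least $1/3$, the smallest modulus exceeds $1/(4K)$ and the largest exceeds the smallest by at least $1/4$. Averaging over $(j,k)$ gives $\gamma,\nu,\alpha-\beta\gtrsim1$.

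Let $\tau$ be the $S$-th largest of the $|v_l|$ with $l\ne j$. Integrating over $|v_j|<\tau$ and then averaging over $k$ gives
$$\beta=2\,\mathbb E\big[\tau\varphi(\tau)|v_k|1_{|v_k|\ge\tau}\big]\ge\tfrac2K\,\mathbb E\big[\tau^2\varphi(\tau)\big]\gtrsim1,$$
since $1/(4K)\le\tau\le\sqrt{2\log(8K)}$ with probability at least $1/2$. Consequently $1-|1-2\beta/\alpha|\gtrsim1$.

*Step 2: linearisation.* Write $M=\Psi D+R$. Here $D$ is diagonal with entries $\mathbb E|v_k|1_{k\in J}=\alpha+\mathcal O(\|E\|)$, and $R$ collects the residual means. Residuals are orthogonal to the selected atoms, so $\Psi^\star R$ has zero diagonal, and for $j\neq k$
$$(\Psi^\star R)_{jk}=\mathbb E\big[\big(v_j-E_{jJ}(\mathbb I+E_{JJ})^{-1}v_J\big)s_k1_{j\notin J}\big],\qquad v\sim\mathcal N(0,\mathbb I+E).$$
To first order the density of $v$ is $\varphi(v)(1+\sum_{l<m}E_{lm}v_lv_m)$. As $J$ depends only on the moduli, only terms that are even in every coordinate survive. This gives $\Psi^\star R=-\beta E+\mathcal O(\|E\|^2)$.

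Inserting this into (4), we get
$$\ell_h^{-1}\bar\Psi D^{-1}=U\Big[\mathbb I+\Big(\tfrac12-\tfrac\beta\alpha\Big)E+\tfrac1\alpha X\Big]+\mathcal O(\|E\|^2+h^{11/2}),$$
where $X=h^4U^\star Q(U)+U^\star\xi$. Up to the same error, normalising the columns deletes the diagonal of $X$. Taking the polar decomposition yields
$$E^+=\Big(1-\tfrac{2\beta}\alpha\Big)E+\mathcal O(\|E\|^2+h^{11/4}),\qquad\Omega=\tfrac1\alpha\operatorname{skew}X+\mathcal O(\|E\|^2+h^{11/2}).$$
This proves a).

*Step 3: the rotation.* For $v=U^\star z$ and $j\ne k$ we have $(U^\star g(U,z))_{jk}=v_j\operatorname{sign}(v_k)\chi$. Expand $z_i^4-6z_i^2$ using $z_i=\sum_lU_{il}v_l$. Only monomials that are odd in $v_j$ and $v_k$ and even in the other coordinates contribute to $(U^\star Q)_{jk}$.

The monomials $v_jv_k$ and $v_jv_kv_l^2$, with $l\neq j,k$, contribute symmetrically in $(j,k)$. The remaining terms are
$$4U_{ij}U_{ik}^3\,v_jv_k^3\qquad\text{and}\qquad4U_{ij}^3U_{ik}\,v_j^3v_k,$$
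and they give $\operatorname{skew}(U^\star Q(U))=\frac\gamma6\nabla f(U)$. The expansion in b) therefore holds with
$$\eta=\frac{\gamma h^4}{6\alpha},\qquad\zeta=\tfrac1\alpha\operatorname{skew}\big(U^\star(\xi-\mathbb E\xi)\big).$$

Finally, for skew-symmetric $W$,
$$\langle W,U^\star g(U,z)\rangle=\sum_{j\notin J,\,k\in J}W_{jk}v_j\operatorname{sign}(v_k).$$
Given the moduli of $v$, the summands are centred and uncorrelated, so the variance is $\nu\|W\|^2$. By Lemma IV.1, $\mathbb E\langle W,\zeta\rangle^2=\theta+\mathcal O(h^7)$ for $\|W\|=1$, where $\theta=\nu/(\alpha^2N)$. Since $\Omega-\zeta=\mathcal O(h^4)$, replacing $\zeta$ by $\Omega$ costs $\mathcal O(h^{27/4})$. ∎

## V. Self-orthogonalisation of ITKrM

In this section $S=1$, so the columns of $g$ are $ys_k$. We show that ITKrM reaches the region of Lemma IV.2 from anywhere.

Call a dictionary *regular* if no two atoms are collinear, and consider the cones
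$$\mathcal C_k=\{y:\langle\psi_k\mp\psi_j,y\rangle\ge0\text{ for all }j\ne k\text{ and both signs}\}.$$
Almost surely a non-zero $\bar\psi_k$ lies in the interior of $\mathcal C_k$. The cones $\pm\mathcal C_k$ of non-collinear atoms have disjoint interiors, and among collinear atoms all but one are redrawn. So $\Psi_t$ is almost surely regular for $t\ge1$.

The inequality in the next lemma is a strict, infinitesimal form of Šidák's monotonicity result, [15], which we need also for singular dictionaries. We use Prékopa's theorem that marginals of log-concave functions are log-concave, [16].

**Lemma V.1.** *For regular $\Psi$ we have $M(\Psi)=\Psi A(\Psi)$, where $A$ is symmetric, positive semidefinite and continuous in $\Psi$. If $\psi_k$ is not orthogonal to all other atoms, then $A_{kk}>\langle\psi_k,m_k\rangle$.*

*Proof.* A line meets the sphere in at most two points, so the hyperplanes $(\psi_k\mp\psi_j)^\perp$ bounding $\mathcal C_k$ are distinct. Define the surface integrals
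$$w_{jk}^\pm=\frac2{\|\psi_k\mp\psi_j\|}\int_{\mathcal C_k\cap(\psi_k\mp\psi_j)^\perp}\varphi .$$
They are symmetric in $(j,k)$, and continuous in $\Psi$ by dominated convergence. Since $y\varphi(y)=-\nabla\varphi(y)$, the divergence theorem gives
$$m_k=2\int_{\mathcal C_k}y\,\varphi(y)\,dy=\sum_{j\ne k,\,\pm}w_{jk}^\pm(\psi_k\mp\psi_j).$$
So we can take $A=\sum_{j<k,\pm}w_{jk}^\pm(e_k\mp e_j)(e_k\mp e_j)^\star$, and then
$$A_{kk}-\langle\psi_k,m_k\rangle=\sum_{j\ne k}\langle\psi_j,\psi_k\rangle(w_{jk}^+-w_{jk}^-).\tag{5}$$

Fix $t>0$ and let $q_t(s)$ be the Gaussian measure in $\psi_k^\perp$ of
$$\mathcal Z_s=\{w\perp\psi_k:\ |\langle\psi_j,s\psi_k+w\rangle|\le t\text{ for all }j\ne k\}.$$
The set $\mathcal Z_t$ is the section of $\mathcal C_k$ at height $t$. It contains a neighbourhood of zero and its bounding hyperplanes are distinct, so $q_t$ is positive and differentiable at $s=t$.

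Increasing $s$ tightens the constraint $(j,\pm)$ at rate $\pm\langle\psi_j,\psi_k\rangle$. Integrating the resulting facet contributions over $t$ shows that (5) equals
$$-2\int_0^\infty\varphi(t)\,q_t'(t)\,dt.$$
The function $q_t$ is even and log-concave. To get $q_t'(t)<0$ it therefore suffices to rule out $q_t(t)=q_t(0)$.

Let $b\geq 0$ be a smooth radial function on $\psi_k^\perp$ that is positive exactly on the open ball of radius $t$. For small $|\epsilon|$ the weight $e^{\epsilon b}\varphi$ is even and log-concave, so Prékopa's theorem gives
$$\int_{\mathcal Z_t}e^{\epsilon b}\varphi\le\int_{\mathcal Z_0}e^{\epsilon b}\varphi .$$
Equality at $\epsilon=0$ would force $\int_{\mathcal Z_t}b\varphi=\int_{\mathcal Z_0}b\varphi$. But $\mathcal Z_0$ contains the ball. If $a=|\langle\psi_j,\psi_k\rangle|>0$, then one constraint of $\mathcal Z_t$ cuts the ball at distance $t\sqrt{(1-a)/(1+a)}<t$ from its centre. So the two integrals differ. ∎

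**Proposition V.2.** *Let $S=1$ and $\rho\ge\rho_0(K,\kappa)$. For every initial dictionary, except with probability $\exp(-\sqrt\rho)$, we have $\|\Psi_t^\star\Psi_t-\mathbb I\|<r_0$ for some $t\le\lceil\rho\rceil$.*

*Proof.* We follow the mean response $\mathcal R(\Psi)=\mathbb E\|\Psi^\star z\|_\infty\le\sqrt K$. We have $\mathcal R(\Psi)=\sum_k\langle\psi_k,m_k\rangle$ and $\mathcal R(\Psi^+)\ge\sum_k\langle\psi_k^+,m_k\rangle$. By (4), $m_k=\|m_k\|\psi_k^++\mathcal O(h^{11/4})$, even for a redrawn atom. Hence
$$\mathcal R(\Psi^+)-\mathcal R(\Psi)\ge\max\Big\{\Gamma(\Psi),\ \tfrac12\sum_k\|m_k\|\,\|\psi_k^+-\psi_k\|^2\Big\}-\mathcal O(h^{11/4}),\tag{6}$$
where $\Gamma(\Psi)=\sum_k(\|m_k\|-\langle\psi_k,m_k\rangle)$. Put $n=\lceil\log^2\rho\rceil$.

*Claim.* Every non-orthonormal dictionary $\Psi_*$ has a neighbourhood and a constant $c>0$ with the following property for all large $\rho$. From any regular dictionary in the neighbourhood, $n$ iterations raise $\mathcal R$ by at least $c/n$ with probability at least $c$.

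Constants in the proof of the claim may depend on $\Psi_*$, $K$ and $\kappa$, but not on $\rho$.

*Case 1: $\Psi_*$ is regular and $\Gamma(\Psi_*)>0$.* The claim follows from (6) and continuity.

*Case 2: $\Psi_*$ has several atoms on one line.* For $\Psi$ near $\Psi_*$, all signals in a fixed cone around this line select one of these atoms. So one of them, $\psi_k$, has a cone $\mathcal C_k$ whose Gaussian measure is bounded below.

Let $\psi_j$ be another of these atoms, signed so as to be close to $\psi_k$, and let $e=(\psi_k-\psi_j)/\|\psi_k-\psi_j\|$. Since $\langle e,y\rangle\ge0$ on $\mathcal C_k$, the number $\langle e,m_k\rangle$ is bounded below by a positive constant. On the other hand, $\langle e,\psi_k\rangle=\|\psi_k-\psi_j\|/2$ is arbitrarily small, and $\|m_k\|\le1$. So $m_k$ has a component orthogonal to $\psi_k$ of at least constant size. Thus $\Gamma$ is bounded below, and (6) applies.

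*Case 3: $\Psi_*$ is regular and $\Gamma(\Psi_*)=0$.* Now $M(\Psi_*)=\Psi_*D$ with $D$ diagonal and positive. By Lemma V.1, the positive semidefinite matrix $B=D^{-1/2}A(\Psi_*)D^{-1/2}$ has a diagonal entry larger than one. So its largest eigenvalue $\lambda$ exceeds one.

Let $P$ project onto the corresponding eigenspace, and let $\lambda'\in[1,\lambda)$ bound the other eigenvalues. Set $\delta=(\lambda-\lambda')/4$ and $\mu=\lambda-2\delta=\lambda'+2\delta>1$.

Restart the clock, with $\Psi_0$ within distance $r/2$ of $\Psi_*$, where $r$ is fixed below. Put $p_t=D^{1/2}\Psi_t^\star u$, with a unit vector $u$ chosen such that $Pp_0=p_0$. This imposes at most $K-1$ linear conditions on $u$. As long as $\|\Psi_t-\Psi_*\|\le r$, equation (4) and Lemma V.1 give
$$\big\|p_{t+1}-Bp_t-D^{-1/2}\xi_t^\star u\big\|\le\epsilon\,(\|p_t\|+\|\xi_t\|+h^3),\tag{7}$$
where $\epsilon\le 1$ is as small as we like if $r$ and $h$ are small. Define
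$$a_t=\frac{\|Pp_t\|}{h^3},\qquad b_t=\frac{\|p_t-Pp_t\|}{h^3},\qquad Z_t=(1+\|D^{-1/2}\|)\Big(1+\frac{\|\xi_t\|}{h^3}\Big).$$
Then
$$a_{t+1}\ge\lambda a_t-\epsilon(a_t+b_t)-Z_t,\qquad b_{t+1}\le\lambda'b_t+\epsilon(a_t+b_t)+Z_t.\tag{8}$$
By (4) the conditional means of the $Z_t$ are bounded. Markov's inequality and a union bound therefore give a constant $a_*\ge1$ such that, conditionally on the first iteration, with probability at least $1/2$,
$$Z_t\le\delta a_*\mu^{t-1}\quad\text{for all }t\ge1.\tag{9}$$

For the first iteration, write $p_0=\|p_0\|w$ with a unit vector $w$ in the range of $P$, and let $Y=h^{-3}\langle u,\xi_0D^{-1/2}w\rangle$. Apart from the truncation and a factor of order one, $Y$ is $N^{-1/2}$ times a centred sum of $N$ independent copies of
$$\langle u,y\rangle\,\langle s,D^{-1/2}w\rangle.$$
For $\Psi_0=\Psi_*$ this is a non-zero linear function of $y$ on some open cone. By continuity and compactness, its variance is bounded below uniformly in $u$, $w$, small $h$ and $\Psi_0$ near $\Psi_*$. Its third moment is bounded.

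The Berry–Esseen theorem now gives $\mathbb P(Y\ge a_*+1)\ge2c_1$ for a constant $c_1>0$. By Markov's inequality we can choose a constant $L\ge1$ with $\mathbb P(Z_0>L)\le c_1$. Finally, we take $r$ and $h$ so small that $\epsilon(1+L)\le\min\{\delta,1\}$.

With probability at least $c_1$ we have both $Y\geq a_*+1$ and $Z_0\le L$. Then (7) gives $a_1\ge a_0+a_*$ and $b_1\le a_0+L\le La_1$. If (9) also holds, induction in (8) gives
$$a_{t+1}\ge(\lambda-2\delta)a_t=\mu a_t,\qquad b_{t+1}\le(\lambda'L+2\delta)a_t\le La_{t+1}$$
for $t\geq1$, as long as the iterates stay within distance $r$ of $\Psi_*$.

Since $p_t$ is bounded, they must leave this ball within $n$ iterations. Until then the $\|m_k\|$ are bounded below, and the squared step lengths sum to at least $r^2/(4n)$. So (6) proves the claim.

To conclude, cover the compact set of dictionaries with $\|\Psi^\star\Psi-\mathbb I\|\ge r_0$ by finitely many of these neighbourhoods, and take the smallest $c$. Split the iterations $2,\dots,\lceil\rho\rceil$ into blocks of length $n$. By (6), all decreases of $\mathcal R$ in this period add up to at most one. So at most $(\sqrt K+1)n/c$ blocks can gain $c/n$.

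However, there are about $\rho/n$ blocks, and each one that starts in the compact set gains $c/n$ with conditional probability at least $c$. By Chernoff's bound, for large $\rho$ the iterates stay in this set throughout with probability at most $\exp(-\sqrt\rho)$. ∎

## VI. Rotation towards the generating basis

Let $F=\frac14\sum_i\kappa_i-f\ge0$. Jin, [11], proved that for equal weights the only local maxima of $f$ are the signed permutations. We need a weighted and quantitative version. As in [11], the ascent direction is built from a largest entry.

**Lemma VI.1.** *There are $F_0,\lambda_0\gtrsim1$ with the following properties.*

a) *If $F(U)\le2F_0$, then $\|\nabla f\|^2\ge\kappa F(U)$, and $\|U-\Pi\|^2\le8F(U)/\kappa$ for a signed permutation $\Pi$.*

b) *If $F(U)>F_0$ and $\|\nabla f\|\le\lambda_0$, then $H$ has an eigenvalue of at least $\lambda_0$.*

*Proof.* Let $u_k=\max_i|U_{ik}|$. From $u_k^4\le\sum_iU_{ik}^4\le u_k^2$ we get
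$$\tfrac\kappa4\sum_k(1-u_k^2)\le F(U)\le\tfrac12\sum_k(1-u_k^2).\tag{10}$$

a) For small $F_0$ every $u_k^2$ exceeds $1/2$, so the largest entries of the columns lie in different rows. They define $\Pi$, and $\|U-\Pi\|^2=2\sum_k(1-u_k)\le8F/\kappa$. By symmetry we may take $\Pi=\mathbb I$ and $U=e^W$. With $\bar\kappa_{ij}=(\kappa_i+\kappa_j)/2\ge\kappa$,
$$F=\tfrac12\sum_{i,j}\bar\kappa_{ij}W_{ij}^2+\mathcal O(\|W\|^3),\qquad(\nabla f)_{ij}=-\bar\kappa_{ij}W_{ij}+\mathcal O(\|W\|^2).$$
This gives a) for a sufficiently small $F_0\gtrsim1$. We may assume $\epsilon:=2F_0/K\le\kappa/K$.

b) By (10), some column has $u_k^2\le1-\epsilon$. Among all entries with $U_{ik}^2\le1-\epsilon$, choose $u=U_{ik}$ maximising $a=\kappa_iU_{ik}^2$. Then $u^2\ge a\ge\kappa/K\ge\epsilon$, so all other entries of row $i$ and column $k$ took part in the maximisation. The sum $\Sigma$ of $\kappa_jU_{jl}^4$ over these other entries is therefore at most $2a(1-u^2)$.

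Let $\psi=Ue_k$, $r=U^\star e_i$ and $W=re_k^\star-e_kr^\star$. Then $\|W\|^2=2(1-u^2)$ and
$$UW=e_ie_k^\star-\psi r^\star,\qquad UW^2=2u\,e_ie_k^\star-u\,UW-e_ir^\star-\psi e_k^\star .$$
Keeping only row $i$ and column $k$ in the first sum below, we get
$$\begin{aligned}\langle W,HW\rangle&=3\sum_{j,l}\kappa_jU_{jl}^2(UW)_{jl}^2+\sum_{j,l}\kappa_jU_{jl}^3(UW^2)_{jl}\\&\ge3a(1-u^2)^2+3u^2\Sigma-\Sigma-u\langle\nabla f,W\rangle\\&\ge a(1-u^2)^2-\|\nabla f\|\,\|W\|.\end{aligned}$$
The last step uses $(1-3u^2)\Sigma\le(1-u^2)\Sigma\le2a(1-u^2)^2$. So $H$ has an eigenvalue of at least $\kappa\epsilon/(2K)-\|\nabla f\|/\sqrt\epsilon$, which gives b). ∎

At a saddle point the sampling noise may lower $f$ on average. We therefore correct $f$ by a term that rewards motion in the unstable directions. Let $\Delta$ denote the trace of the Hessian.

**Lemma VI.2.** *There are $r_1\gtrsim1$ and a function $V$ on the orthogonal group, bounded by $\mathcal O(1)$ together with its first three derivatives, such that*
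$$\nabla V=\mathcal O(\|\nabla f\|)\qquad\text{and}\qquad\langle\nabla V,\nabla f\rangle\ge\tfrac12\|\nabla f\|^2$$
*everywhere, and $\Delta V\ge1$ wherever $F>F_0$ and $\|\nabla f\|\le r_1$.*

*Proof.* Take a smooth $\omega\ge0$, compactly supported in $(0,\infty)$, which equals $(2+\sup|\operatorname{tr}H|)/(2\lambda_0^2)$ on $[\lambda_0,\sup\|H\|]$. We can arrange that the length of its support and its first five derivatives are $\mathcal O(1)$. Writing $\omega(H)=\int\hat\omega(s)e^{\mathrm isH}ds$ shows that $\omega(H)$ has three derivatives in $U$ of size $\mathcal O(1)$. Set
$$q=\langle\nabla f,\omega(H)\nabla f\rangle\ge0,\qquad V=f+r^2\big(1-e^{-q/r^2}\big).$$

The derivative of $\nabla f$ in direction $W$ is $HW+\mathcal O(\|\nabla f\|\|W\|)$, the second term being a commutator. Hence
$$\nabla q=2H\omega(H)\nabla f+\mathcal O(\|\nabla f\|^2),\qquad\Delta q=2\operatorname{tr}\big(H^2\omega(H)\big)+\mathcal O(\|\nabla f\|).$$
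Since $q$ is non-negative with Hessian $\mathcal O(1)$, we also have $\|\nabla q\|^2=\mathcal O(q)$, and thus $e^{-q/r^2}\nabla q=\mathcal O(r)$. As $H\omega(H)$ is positive semidefinite,
$$\langle\nabla V,\nabla f\rangle\ge\|\nabla f\|^2-\mathcal O\big(\min\{\|\nabla f\|^3,\ r\|\nabla f\|\}\big)\ge\big(1-\mathcal O(\sqrt r)\big)\|\nabla f\|^2 .$$
Fix $r\gtrsim1$ such that the last factor in brackets is at least $1/2$. The bounds on $V$ and $\nabla V$ follow. Finally,
$$\Delta V=\operatorname{tr}H+2\operatorname{tr}\big(H^2\omega(H)\big)+\mathcal O(\|\nabla f\|).$$
In the situation of Lemma VI.1 b) this is at least $2-\mathcal O(\|\nabla f\|)$. ∎

*Proof of Theorem III.1.* We have $\|E_t\|\le r_0$ for some $t\le\lceil\rho\rceil$. In case 2) this holds at $t=0$, and in case 1) it holds by Proposition V.2, except with probability $\exp(-\sqrt\rho)$. By Lemma IV.2 a) the bound persists, and $E_t=\mathcal O(h^{11/4})$ for all $t\ge2\lceil\rho\rceil$. From then on Lemma IV.2 b) applies, whichever sparsity levels are used.

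*Reaching the generating basis.* Taylor's formula and Lemma VI.2 give
$$\begin{aligned}\mathbb E\,V(U^+)-V(U)&\ge\tfrac\eta2\|\nabla f\|^2-\mathcal O(h^{11/2}\|\nabla f\|)+\tfrac\theta2\Delta V-\mathcal O(h^{27/4})\\&\ge\tfrac\eta4\|\nabla f\|^2+\tfrac\theta2\Delta V-\mathcal O(h^{27/4}),\end{aligned}$$
where we used $h^{11}/\eta=\mathcal O(h^7)$.

Suppose that $F(U)>F_0$. If $\|\nabla f\|>r_1$, the first term is $\gtrsim h^4$ and dominates. Otherwise $\Delta V\ge1$. In both cases the expected gain is $\gtrsim h^6$.

Since $V=\mathcal O(1)$, optional stopping bounds the expected time until $F\le F_0$ by $\mathcal O(\rho^6)$, given any past. Apply Markov's inequality on consecutive blocks of twice this length. Except with probability $\exp(-\sqrt\rho)$, the set $\{F\le F_0\}$ is then reached at a stopping time $t_0\le\rho^7/2$.

*Staying there.* As long as $F(U_t)\le2F_0$, Lemmas IV.2 b) and VI.1 a) give
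$$F(U_{t+1})\le(1-\eta_*)F(U_t)+X_t+\mathcal O(h^{11/2}).$$
Here $\eta_*=\kappa\min_S\eta\gtrsim h^4$, and the $X_t=-\langle\nabla f(U_t),\zeta_t\rangle$ are martingale differences of size $\mathcal O(h^{11/4})$.

In each sum $\sum_{s=t_0}^{t-1}(1-\eta_*)^{t-1-s}X_s$ the squared bounds on the summands add up to $\mathcal O(h^{3/2})$. By Azuma's inequality, all these sums with $t\le T$ are at most $h^{5/8}$, except with probability $T\exp(-\rho^{1/5})$. On this event, induction shows that for $t_0\le t\le T$
$$F(U_t)\le(1-\eta_*)^{t-t_0}F_0+h^{5/8}+\mathcal O(h^{3/2})\le2F_0 .$$
For $t\ge\rho^7$ we obtain $F(U_t)\le2h^{5/8}$. By Lemma VI.1 a) and the bound on $E_t$,
$$d(\Phi,\Psi_t)=\mathcal O(h^{5/8})\le\rho^{-1/2}.$$
The failure probabilities, including that of the truncation, add up to at most $T\exp(-\rho^{1/8})$. ∎

*Proof of Corollary III.2.* Write $K\hat\Sigma=\Phi\hat C\Phi^\star$. Then $\mathbb E\hat C=\mathbb I$ and $\mathbb E\|\hat C-\mathbb I\|^2\le K^2\rho^{-14}$. So $\|\hat C-\mathbb I\|\le\rho^{-6}$, except with probability $K^2\rho^{-2}$. On this event $O=W\Phi\hat C^{1/2}$ is orthogonal and $\|W\Phi-O\|_{2,2}\le\rho^{-6}$.

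The run uses at most $2\rho^{13}$ signals $W\Phi x+\rho z$. Their joint law has relative entropy at most $2\rho^{13}\cdot\rho^{-12}/(2\rho^2)=1/\rho$ with respect to that of the signals $Ox+\rho z$. By Pinsker's inequality, Theorem III.1 applies with generating basis $O$, at an extra failure probability of $(2\rho)^{-1/2}$.

After reordering and sign changes, the columns of $W^{-1}\Psi_t=\Phi\hat C^{1/2}O^\star\Psi_t$ are then within $2\sqrt K\rho^{-1/4}$ of those of $\Phi$. Normalising at most doubles this distance. ∎

## VII. Conclusion

In sufficiently strong Gaussian noise, ITKrM started at sparsity level one makes any $K$ atoms in $\mathbb R^K$ almost orthonormal. Under the moment condition (2) it then rotates them onto the generating orthonormal basis, whichever sparsity levels below $K$ it is given. In this regime the diagonal dominance, the coefficient gap and the knowledge of the sparsity level required in [3], [4] are all unnecessary.

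We do not know whether $\rho_0$ can be taken polynomial in $K$ and $1/\kappa$, or how little noise suffices. The overcomplete case needs a different idea, since $K>d$ atoms cannot become orthonormal.
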